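# Averaging Policies for Cross-Silo Federated Learning That Are Time-Optimal up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized federated learning, a sparse communication topology gives short rounds, while a dense one gives few rounds. We optimize both effects together by minimizing the wall-clock time that silos need to approach consensus. The minimum ranges over all policies that combine models through doubly stochastic matrices, whether static or time-varying, deterministic or random. On every network with symmetric links, and for arbitrary latencies, bandwidths, and access capacities, we show that a semidefinite flow program determines this optimum up to a universal constant. We also compute in polynomial time a policy that attains it. In general the policy asks silos to forward models. Forwarding is unnecessary on Euclidean networks, and on arbitrary graphs with homogeneous links. Our policy can be faster than every fixed overlay, and than MATCHA, by a factor linear in the number of silos.

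## 1 Introduction

In cross-silo federated learning (FL), several organizations train a common model without pooling their data. They can do without a central server if each silo alternates local gradient steps with averaging its model with those of some peers [22]. One must then decide who averages with whom, when, and with which weights. Kairouz et al. [12] list as an open problem the design of the averaging policy that converges fastest.

The policy determines both the duration of a round and the progress made in it. Marfoq, Xu, Neglia, and Vidal [16] study the first effect. They model latencies, bandwidths, and access links, and design overlays with high throughput. Xiao and Boyd [24] and Boyd et al. [5] study the second effect, optimizing a fixed matrix or a distribution of independent pairwise exchanges. MATCHA [23] optimizes a distribution of matchings under a communication budget. Later designs use multigraphs [8] or routing inside the overlay [10]. Each of these works searches a restricted family of policies. To our knowledge, none bounds its distance from the best policy overall.

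We give such a bound. Our measure is the *consensus time*: the duration of a communication phase divided by the fraction of disagreement it removes. This is the quantity through which the policy enters the convergence bounds of Koloskova et al. [14]. The optimization is over schedules of unbounded length and is not convex. Nevertheless, we show that one round of pairwise averaging, on a suitably distributed random matching, is optimal up to a constant independent of the network.

The proof has three parts. Every policy induces a multicommodity flow with small delay, small load, and a spectral gap. A queueing network turns any such flow into a random schedule, with no logarithmic loss however heterogeneous the links are. On homogeneous links, a routing theorem then replaces forwarding with swaps between neighbours.

We rely on several earlier ideas. Sinclair [19] extracted flows from Markov chains, and flows with expanding demands appear in [2]. The closest result is due to Chen, Lovász, and Pak [6], who characterize the best *lifting* of a Markov chain by a flow problem; see [11] for its use in averaging. A lifting keeps many values per node and is charged per step, whereas we keep one model per silo and pay for every transfer. Geographic gossip [7] introduced averaging between distant pairs on geometric graphs. Queueing networks were used to bound routing delays in [9] and to allocate bandwidth in [4, 18]. Routing by swaps originates in [1], and our scheduling lemma adapts the method of Leighton, Maggs, and Rao [15].

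Our guarantees concern doubly stochastic averaging, which the analyses in [14, 22, 23] assume. Methods that accumulate gradients along trees [20, 21] lie outside this class and can be faster.

## 2 Problem Formulation

### 2.1 Machine Learning Training

There are $N\ge2$ silos, which minimize $f=\frac1N\sum_i f_i$, where $f_i$ is the expected loss at silo $i$. In decentralized periodic averaging SGD (DPASGD), local gradient steps are interleaved with consensus steps $x\leftarrow Ax$. Here $x_i$ is the model of silo $i$, and $A$ is nonnegative with all row and column sums equal to one. A consensus step treats all coordinates of a model alike, so we take $x\in\mathbb R^N$.

### 2.2 Connectivity Graph, Transfers, and Policies

We use the network parameters of [16]. The connectivity graph $\mathcal G_c=(\mathcal V,\mathcal E_c)$ is a strongly connected digraph. An arc $e=(i,j)$ has latency $l(e)\ge0$ and uses three *resources*: the uplink of $i$, the core path from $i$ to $j$, and the downlink of $j$. For a resource $r$, let $\sigma_r>0$ be the model size divided by the capacity of $r$.

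A *transfer* over $e$ transmits one model at a rate $y(t)\ge0$ with $\int y=1$. The model arrives $l(e)$ after transmission ends. At every time, the rates of the transfers using $r$ must sum to at most $1/\sigma_r$. Sharing capacity equally gives the communication delays of [16]; we allow any sharing. Put
$$d(e)=l(e)+\sum_{r\text{ used by }e}\sigma_r,\qquad d(P)=\sum_{e\in P}d(e)\quad\text{for a path }P.$$
A transfer over $e$ takes at least $d(e)/3$.

An *execution* consists of doubly stochastic matrices $A_1,\dots,A_K$ and a schedule of transfers that computes $x^k=A_kx^{k-1}$. Silo $i$ holds $x_i^0$ at time zero. It can form $x_i^k$ once it holds every $x_j^{k-1}$ with $A_k(i,j)>0$. It can send any model that it has formed or completely received. There is no barrier between steps. The *duration* is the time by which all $x^K_i$ are formed, and we write $\Pi=A_K\cdots A_1$.

A *policy* is a probability distribution over executions, independent of the data. It is *direct* if silos send only models that they formed themselves. Otherwise it uses *relaying*.

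We distinguish three classes of networks.

- **Symmetric:** every arc has a reverse arc with the same latency and core bandwidth. Uplink and downlink capacities are arbitrary.
- **Euclidean:** the network is symmetric and complete, and latency plus core transmission time satisfies the triangle inequality. This is the condition of [16] with computation times left out.
- **$\kappa$-homogeneous:** the network is symmetric and, for some $\sigma$, all access links have $\sigma_r\ge\sigma$ and all arcs have $d(e)\le\kappa\sigma$. The setting of MATCHA, with equal access links, a fast core, and no latency, has $\kappa\le3$.

### 2.3 Time to Consensus

Let $\tau$ be the mean duration of a policy. Let $p$ be the largest number such that
$$\mathbb E\|\Pi x\|^2\le(1-p)\|x\|^2\qquad\text{for all }x\perp\mathbf 1 .$$
The *consensus time* is $\Theta=\tau/p$, taken to be infinite if $p=0$. Independent runs, each starting when the previous one ends, reduce the mean squared disagreement by a factor $\varepsilon\le1/2$ in expected time $O(\Theta\log(1/\varepsilon))$. For a fixed undirected overlay, $\Theta$ is at most twice the cycle time of [16] divided by the spectral gap.

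### 2.4 Optimization Problem

> **Minimal Consensus Time**
>
> **Input:** The graph $\mathcal G_c$, the latencies $l(e)$, and the times $\sigma_r$.
>
> **Output:** A procedure that samples executions from a policy with minimal $\Theta$.

We write $\Theta^*$ for the infimum over all policies, including those that use relaying. Running times assume exact arithmetic and sampling of uniform and exponential variables.

## 3 Theoretical Results and Algorithms

**Theorem 3.1.** *In each case of Table 1, one can compute in polynomial time a policy with the stated consensus time, and sample its executions in expected polynomial time. Each execution averages the models of disjoint pairs of silos and leaves the others unchanged, and $p\ge1/512$. The hidden constants are universal.*

**Table 1: Guarantees against all policies.**

| Network | Our policy | Consensus time | Propositions |
|---|---|---|---|
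| Symmetric | Relaying | $O(\Theta^*)$ | 3.2, 3.3 |
| Euclidean | Direct | $O(\Theta^*)$ | 3.2, 3.4 |
| $\kappa$-homogeneous, any graph | Direct | $O(\kappa\,\Theta^*)$ | 3.2, 3.6 |
| Arbitrary digraph | Relaying | $O(\Theta^*\log N)$ | 3.2, 3.3 |

All proofs are in Appendix C.

### 3.1 A lower bound for all policies

Give weights $f_P\ge0$ to the simple paths between distinct silos. Let $g_{uv}$ be the total weight of the paths from $u$ to $v$. We call $f$ a *$T$-flow* if
$$g_{uv}=g_{vu},\qquad \sum_v g_{uv}\le1\qquad\text{for all }u,v,\tag{1}$$
$$\sigma_r\sum_{P\text{ uses }r}f_P\le T\qquad\text{for all }r,\tag{2}$$
$$\sum_{P:u\to v}f_P\,d(P)\le T g_{uv}\qquad\text{for all }u,v.\tag{3}$$
The left side of (2) is the *load* of $r$. The *gap* of $f$ is the largest $\lambda$ such that
$$\sum_{u<v}g_{uv}(x_u-x_v)^2\ge\lambda\|x\|^2\qquad\text{for all }x\perp\mathbf 1.\tag{4}$$
Let $T^*$ be the least $T$ for which some $T$-flow has gap at least $1/4$.

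**Proposition 3.2.** *On symmetric networks $T^*\le80\,\Theta^*$, and on all networks $T^*=O(\Theta^*\log N)$. A $T$-flow with $T\le2T^*$, gap at least $1/8$, and polynomially many paths can be computed in polynomial time.*

It remains to turn this flow into a policy. Call a random matching of the silos *faithful* to $f$ if it contains each pair $\{u,v\}$ with probability at least $g_{uv}/32$. Averaging a pair lowers $\|x\|^2$ by $(x_u-x_v)^2/2$. By (4), averaging along a faithful matching therefore gives
$$p\ge\lambda/64.\tag{5}$$
Theorem 3.1 follows from Proposition 3.2, inequality (5), and the duration bounds below.

### 3.2 Networks with relaying

Sampling paths from the flow overloads some resources and delays some models. We need not serve them all, because (5) only requires each sampled pair to succeed with constant probability. Processor sharing provides this guarantee simultaneously for links of all speeds.

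**Proposition 3.3.** *Given a $T$-flow on any network, Algorithm 1 (Appendix B) averages along a faithful matching in duration at most $20T$.*

### 3.3 Networks without relaying

The triangle inequality lets us replace paths by single links.

**Proposition 3.4.** *Given a $T$-flow on a Euclidean network, a direct policy averages along a faithful matching in duration at most $T$.*

On a sparse graph, a direct policy can still move models, because a swap is a doubly stochastic step. The difficulty is that a silo has only one current model, so travelling models cannot queue at it. The next result removes this obstacle on every graph, whatever its degrees. A *matching round* swaps or averages the two models on each edge of a matching.

**Proposition 3.5.** *Consider disjoint pairs of vertices in a connected undirected graph. Suppose that each pair is joined by a given path with at most $L$ vertices, and that each vertex lies on at most $L$ of these paths. One can find, in expected polynomial time, $O(L)$ matching rounds whose net effect is to average every pair and leave all other models unchanged.*

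**Proposition 3.6.** *Given a $T$-flow on a $\kappa$-homogeneous network, a direct policy averages along a faithful matching in duration $O(\kappa T)$.*

### 3.4 Training time

Assume that each $f_i$ is $\beta$-smooth, that stochastic gradients are unbiased with variance at most $\nu^2$, and that $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$. Let $F$ be the optimality gap of the common initial model. Suppose that the consensus matrices are symmetric, and that each block of $B$ iterations independently contracts the expected squared disagreement by $1-p$. By [14, Thm. 2], the average expected squared gradient norm falls below $\varepsilon$ within
$$O\!\left(\beta F\left[\frac{\nu^2}{N\varepsilon^2}+\frac{\zeta B/p+\nu\sqrt{B/p}}{\varepsilon^{3/2}}+\frac{B/p}{\varepsilon}\right]\right)$$
iterations. Let blocks run one after another, with mean time $h$ per iteration, and put $\bar\Theta=hB/p$. The corresponding time is
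$$O\!\left(\beta F\left[\frac{h\nu^2}{N\varepsilon^2}+\frac{\zeta\bar\Theta+\nu\sqrt{h\bar\Theta}}{\varepsilon^{3/2}}+\frac{\bar\Theta}{\varepsilon}\right]\right).\tag{6}$$

Let $T_c$ be the time of a gradient step at the slowest silo. Every design has $h\ge T_c$ and $\bar\Theta\ge\max(\Theta^*,T_c)$. On a symmetric network, precede each run of our policy by $\lceil\tau/T_c\rceil$ local steps. Then $h\le2T_c$ and $\bar\Theta\le512(2\tau+T_c)=O(\Theta^*+T_c)$.

Thus one choice of topology, weights, and number of local steps minimizes (6) up to a constant, for all noise levels, degrees of data heterogeneity, and accuracies at once.

Expression (6) is only an upper bound. The following lower bound applies to DPASGD itself.

**Proposition 3.7.** *On a symmetric network, let $f_i(w)=(w-b_i)^2/2$ and start all models at zero. Interleave exact gradient steps, with common step sizes in $[0,1]$, with any random execution of duration at most $T$. Let the step sizes and the execution be independent of $b$. If the final models satisfy $\mathbb E\|w-\bar b\mathbf 1\|^2\le\|b\|^2/16$ for every $b$, where $\bar b$ is the mean of $b$, then $T\ge T^*/5$. Time $O(T^*)$ suffices.*

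## 4 Comparison with Fixed Overlays and MATCHA

Fixed overlays, randomized gossip, and MATCHA are direct policies whose matrices are independent and identically distributed. No tuning within this family achieves a constant factor.

**Proposition 4.1.** *Let $\mathcal G_c$ be a symmetric path on $N\ge4$ silos, with access times $\sigma$ and $d(e)\le3\sigma$. Every direct policy consisting of a fixed number of i.i.d. matrices has $\Theta\ge\sigma N^2/(2\pi^2)$. Our direct policy has $\Theta=O(\sigma N)$.*

The gain comes from coordinating successive rounds, so that models travel along chosen paths instead of diffusing.

## 5 Conclusions

On symmetric networks, the best consensus time of any averaging policy equals $T^*$ up to a universal constant, and an efficiently computable random matching attains it. Our constants are large, and we have not evaluated the policies experimentally. Two cases remain open: a constant factor on arbitrary digraphs, and near-optimal direct policies on graphs that are neither Euclidean nor homogeneous.

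## 6 Broader Impact

Shorter communication phases can lower the cost of collaborative training. Relays only forward models, so Algorithm 1 is compatible with end-to-end encryption. The swap-based policy passes models through intermediate silos, which may raise privacy concerns unless the models are encrypted in transit.

## A Probabilistic Tools

**Product-form networks [3, 13].** Jobs of finitely many types $\theta$ arrive in independent Poisson processes with rates $a_\theta$. Each type follows a fixed finite sequence of stages. A stage is either a fixed delay or a fixed amount of work at a server. Each server has unit speed, divides it equally among the jobs present, and may be visited repeatedly.

Suppose that work arrives at every server $r$ at a total rate $\rho_r<1$. Then the network has a stationary distribution in which the servers and delay stages are independent, and:

- Server $r$ holds a geometric number of jobs with mean $\rho_r/(1-\rho_r)$. Their stages are independent, with probabilities proportional to arrival rate times work.
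- A delay stage holds a Poisson number of jobs, with mean equal to arrival rate times delay.
- The completed fractions of the current stages are independent and uniform.

In particular, the stationary mean number of jobs of type $\theta$ is
$$a_\theta\Big(\sum_{\text{server stages}}\frac{\text{work}}{1-\rho_r}+\sum_{\text{delay stages}}\text{delay}\Big).\tag{7}$$

**Local lemma [17].** Suppose that each bad event is determined by some of a family of independent variables, has probability at most $q$, and shares variables with at most $D$ other bad events. If $eq(D+1)\le1$, resampling finds an assignment avoiding all bad events. The expected number of resamplings is linear in the number of events.

We also use the fact that, conditionally on a point of a Poisson process, the other points form the same Poisson process.

## B Algorithm for Networks with Relaying

**Algorithm 1.** The input is a $T$-flow $f$. Set $H=10T$, $\delta=T/(4N)$, and $m=40N^3$.

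1. For each pair $u<v$ with $g_{uv}>0$, and all paths $P:u\to v$ and $P':v\to u$ in the flow, create a job type with arrival rate
$$\frac{f_Pf_{P'}}{80\,T\,g_{uv}}.$$
2. Create one server per resource. A job traverses $P$ and then $P'$. On an arc $e$ it processes $m$ *packets*, one after another. Each packet visits the three resources of $e$ in turn and needs work $\sigma_r/m$ at resource $r$. After the last packet, the job waits for $l(e)+2\delta$.
3. Simulate this network on $[0,H]$, starting from its stationary distribution.
4. Keep a job if it arrives and leaves during $[0,H]$, and no other job arriving during $[0,H]$ shares an endpoint with it.
5. Build the real schedule from the kept jobs. The path $P$ carries the model of $u$, and $P'$ carries the model of $v$. Packets that finish during the simulated slot $[q\delta,(q+1)\delta)$ are transmitted at constant rate during the real slot $[2q\delta,2(q+1)\delta)$.
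6. The endpoints of each kept job average their two models.

## C Proofs

### C.1 Proof of Proposition 3.2

**Lemma C.1.** *Consider a random execution that always has duration at most $T$, and let $Q=\mathbb E\Pi$. Suppose that $\langle x,Qx\rangle\le\frac34\|x\|^2$ for all $x\perp\mathbf 1$. Then $T^*\le5T$ on symmetric networks, and $T^*=O(T\log N)$ on all networks.*

*Proof.* Fix an execution. Whenever $A_k(i,j)>0$ and $i\ne j$, choose a chain of transfers that carries $x_j^{k-1}$ from $j$ to $i$ along a simple path, before $x_i^k$ is formed. Give a trajectory $(i_0,\dots,i_K)$ the weight $\prod_kA_k(i_k,i_{k-1})$. Concatenating its chains gives a walk in $\mathcal G_c$.

These weighted walks have three properties.

- The walks from $u$ to $v$ have total weight $\Pi(v,u)$.
- The transfers of a walk happen one after another within $[0,T]$. Its $d$-length is therefore at most $3T$.
- The trajectories with $i_{k-1}=j$ have total weight one. This follows by summing over earlier indices with the row sums, and over later indices with the column sums. Each transfer thus carries weight at most one. At most $T/\sigma_r$ transfers use resource $r$ and finish by time $T$, so its load is at most $T$.

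Delete closed walks, erase loops from the others, and take expectations. We obtain a *forward flow* with weight $Q(v,u)$ from $u$ to $v$, path lengths at most $3T$, and loads at most $T$. Moreover, for $x\perp\mathbf 1$,
$$\sum_{u,v}Q(v,u)(x_u-x_v)^2=2\|x\|^2-2\langle x,Qx\rangle\ge\tfrac12\|x\|^2.\tag{8}$$

*Symmetric networks.* Reverse every path. The paths starting at $u$ and those ending at $u$ both have weight $1-Q(u,u)$. Hence the forward flow enters and leaves each silo with equal weight, and reversal does not change the loads of access links. Core loads remain at most $T$ by symmetry.

Reversing a path from $u$ to $v$ increases its length by at most the downlink time of $u$ plus the uplink time of $v$. In an execution with $\Pi(v,u)>0$, both $\Pi(u,u)$ and $\Pi(v,v)$ are less than one. So $u$ receives a model and $v$ sends one, and both times are at most $T$. Reversed paths therefore have length at most $5T$.

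The average of the forward and reversed flows is a $5T$-flow with $g_{uv}=(Q(u,v)+Q(v,u))/2$. By (8), its gap is at least $1/4$.

*General networks.* Let $R=(I+Q)/2$. Since $\|Q\|\le1$, we have $\|Rx\|^2\le\frac78\|x\|^2$ for $x\perp\mathbf 1$. For some $n=O(\log N)$, every entry of $R^n$ is therefore at least $1/(2N)$.

Start with unit weight at every silo and take $n$ steps of $R$, routing each step along the forward flow. The weight at every silo remains one. Hence loads are at most $nT$ and lengths at most $3nT$. Erase loops and scale down the flow of each pair to $g_{uv}=1/(2N)$. Since $\sum_{u<v}(x_u-x_v)^2=N\|x\|^2$ for $x\perp\mathbf 1$, the result is a $3nT$-flow with gap $1/2$. ∎

Now take any policy with finite consensus time $\Theta$, and concatenate $\lceil1/p\rceil$ independent runs. The mean duration is at most $2\Theta$, and $\mathbb E\|\Pi x\|^2\le e^{-1}\|x\|^2$ for $x\perp\mathbf 1$.

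Replace executions longer than $16\Theta$ by the empty execution. By Markov's inequality this happens with probability at most $1/8$. We now have
$$\mathbb E\|\Pi x\|^2\le(e^{-1}+\tfrac18)\|x\|^2\le\tfrac12\|x\|^2,$$
so $\langle x,Qx\rangle\le\|x\|^2/\sqrt2$. Lemma C.1 with $T=16\Theta$ gives both bounds on $T^*$.

For the computation, fix $T$ and use one arc flow per ordered pair of silos. Constraints (1)–(3) are linear in these flows and in $g$, and (4) is a linear matrix inequality. The gap can thus be maximized to additive error $1/8$ in polynomial time. Decomposing the flows into paths and discarding cycles preserves feasibility.

Routing $g_{uv}=1/N$ along arbitrary simple paths shows that $T^*\le N\max_ed(e)$, while (3) gives $T^*\ge\min_ed(e)$. Start from this lower bound and double $T$ until the computed gap is at least $1/8$. The search stops with $T\le2T^*$. ∎

### C.2 Proof of Proposition 3.3

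*The matching is faithful.* The types containing a path $P$ have total arrival rate $f_P/(80T)$. By (2), $\rho_r\le1/80$ for every $r$, so the stationary distribution exists.

For the type $(P,P')$, the bracket in (7) is at most
$$2\big(d(P)+d(P')\big)+2N\cdot2\delta=2\big(d(P)+d(P')\big)+T.$$
Fix a pair $\{u,v\}$. By (3) and stationarity, the expected number of its jobs present at time $H$ is at most
$$\frac{(4T+T)\,g_{uv}}{80T}=\frac{g_{uv}}{16}.$$

The expected number of its jobs arriving during $[0,H]$ is $g_{uv}/8$. Given one such job, the expected number of other arrivals with endpoint $u$ or $v$ is at most $1/4$, by (1). The expected number of kept jobs for this pair is therefore at least
$$\frac{g_{uv}}8-\frac{g_{uv}}{16}-\frac{g_{uv}}{32}=\frac{g_{uv}}{32}.$$
Kept jobs have disjoint endpoints, so this expectation is the probability that the pair is matched.

*Capacities are respected.* The kept jobs contain at most $N^2$ transfers. Each resource they use has $\sigma_r\le H$, because these jobs finished within time $H$.

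Fix a simulated slot and a transfer. Among its packets that finish in the slot, all but the first were served entirely inside the slot. The total work at resource $r$ of all kept packets finishing in the slot is thus at most
$$\delta+N^2H/m=2\delta.$$
Transmitting them at constant rate over a real slot of length $2\delta$ satisfies all capacity constraints.

*Models arrive before they are forwarded.* Suppose that the last packet on an arc $e$ finishes at simulated time $t$. The real model arrives by time $2t+2\delta+l(e)$. The first packet on the next arc finishes at simulated time at least $t+l(e)+2\delta$. Its real slot therefore begins no earlier than $2t+2l(e)+2\delta$, when the model is available.

On the last arc, $t+l(e)+2\delta\le H$. So every model arrives by real time $2H=20T$.

Finally, there are polynomially many job types, each with polynomially many stages. The simulation involves $O(N)$ jobs in expectation and runs in expected polynomial time. ∎

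### C.3 Proof of Proposition 3.4

Every path $P$ from $u$ to $v$ uses the uplink of $u$ and the downlink of $v$. Together with the triangle inequality, this gives $d(u,v)\le d(P)$. By (3), $g_{uv}>0$ implies that both $d(u,v)$ and $d(v,u)$ are at most $T$.

Take the matching of Algorithm 1 and let each pair exchange models directly. No two of these transfers share a resource, so all of them finish by time $T$. ∎

### C.4 Proof of Proposition 3.5

We need a form of the theorem of [15] in which travellers never wait long once they have started.

**Lemma C.2.** *There is an absolute integer $c$ with the following property. Suppose that each traveller visits a sequence of at most $L$ distinct stations, and that each station is visited by at most $L$ travellers. In expected polynomial time one can give the visits real times in $[0,O(L)]$ so that:*

1. *consecutive visits of a traveller are between $1$ and $3$ time units apart;*
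2. *each station has at most $c$ visits in each half-open unit interval.*

*Proof.* Let $W_*$ be a large constant, and assume $L\ge W_*$ by increasing $L$ if necessary. Call a timetable $(W,\gamma)$-*sparse* if each station has at most $\gamma W$ visits in every half-open interval of length $W$. Giving the $i$-th visit of each traveller the time $2i$ yields an $(L,1)$-sparse timetable.

We refine a $(W,\gamma)$-sparse timetable, where $W\ge W_*$ and $1\le\gamma\le2$. For each traveller, assign independent uniform points on a circle of circumference $2W$ to the indices that are multiples of $\lceil W^2\rceil$. Call these points *knots*. Between consecutive knots, interpolate at constant speed along the shorter arc. Delay visit $i$ by the circular distance from its point to a fixed origin.

By rotation invariance, each delay is uniform on $[0,W]$. Consecutive delays of a traveller differ by at most $1/W$.

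Fix a station and an interval $I$. The expected number of its visits moved into $I$ is
$$\frac1W\int_I\#\{\text{old visits in }(z-W,z]\}\,dz\le\gamma|I|.$$
These visits belong to different travellers, so their delays are independent.

Take the intervals $I$ of length $\sqrt W+1$ with integer left endpoint. Call a station and an interval *bad* if the count exceeds $(1+W^{-1/8})\gamma|I|$. By the Chernoff bound, this has probability at most $\exp(-W^{1/4}/3)$.

A bad event involves $O(W)$ visits, and hence $O(W)$ knots. Each knot affects $O(W^2)$ visits, and each visit is relevant to $O(W)$ events. The dependency degree is thus $O(W^4)$. For large $W_*$, the local lemma avoids all bad events. The new timetable is $(\sqrt W,\gamma')$-sparse, with
$$\gamma'=\gamma\,(1+W^{-1/8})(1+W^{-1/2}).$$

Repeat the refinement while $W\ge W_*$. Read backwards, the values of $W$ are successive squares of a number that is at least $W_*$. For large $W_*$, it follows that $\gamma$ stays below $2$, that $\sum1/W\le1$, and that $\sum W\le2L$. Consecutive visits therefore remain between $1$ and $3$ apart, and all times are at most $4L$. The final $W$ lies in $[1,W_*)$, so $c=\lceil2W_*\rceil$ works. ∎

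We now prove the proposition.

*Long operations.* Given a path $z_0,\dots,z_h$, move the model at $z_0$ to $z_{h-1}$ by successive swaps. Swap or average on the last edge, and then undo the earlier swaps. In $2h-1$ rounds this swaps or averages the models at the two ends, and restores all others. We call it a *long swap* or a *long average*.

*Parts.* Let $s=7c+2$. Greedily choose a maximal family of disjoint connected sets of $s$ vertices, called *depots*. The components of the remaining graph have fewer than $s$ vertices each, and no two of them are adjacent. The depots and these components are the *parts*. Each part meets at most $sL$ of the given paths.

*Batches.* A pair shares an endpoint's part with at most $2(s-1)$ other pairs. Greedy colouring splits the pairs into at most $2s$ batches, so that within a batch each part contains endpoints of at most one pair. We process the batches in turn.

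*Timetable.* For a pair $(u,v)$ in the batch, list the parts met by its path and erase loops. This gives distinct parts $\Gamma_1,\dots,\Gamma_n$, with $n\le L$, $u\in\Gamma_1$, $v\in\Gamma_n$, and consecutive parts adjacent. Pairs with $n=1$ are handled at once by parallel long averages. For the others, apply Lemma C.2 with the parts as stations and with parameter $sL$. Let $t_i$ be the time of the visit to $\Gamma_i$.

The *stops* of the pair are the indices $1$ and $n$, together with all intermediate indices of depots. Of two adjacent parts at least one is a depot, so consecutive stops differ by at most two. The model of $u$ is the traveller. It acts as follows:

- For an intermediate stop $i$, at step $\lfloor t_i\rfloor$ it moves by a long swap to a free vertex of $\Gamma_i$.
- At step $\lfloor t_n\rfloor$, it takes part in a long average with the model of $v$.

A vertex is *free* if it is not an endpoint in this batch and is not reserved. A traveller reserves its vertex from the step of its arrival through the step of its next operation.

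*Free vertices exist.* Consecutive stops are at most six time units apart. A traveller reserving a vertex of a depot at step $q$ therefore visits that depot during $[q-6,q+1)$. There are at most $7c$ such travellers. The depot contains at most two endpoints, so its $7c+2$ vertices suffice. Long swaps thus never displace another active traveller or a waiting partner.

*A step takes $O(1)$ rounds.* Each operation can be carried out inside at most three consecutive parts, in at most $6s$ rounds. If an operation at step $q$ uses a part, its traveller visits that part during $[q-6,q+1)$. Each part is therefore used by at most $7c$ operations of the step. Greedy colouring splits these operations into at most $21c$ groups, with the operations in each group using disjoint parts. Each group runs in parallel.

The timetable has $O(sL)$ steps, so the batch takes $O(L)$ rounds. Afterwards, replay its long swaps in reverse order, omitting the averages. Every model returns to its original vertex, carrying its new value. The number of batches is constant, which completes the proof. ∎

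### C.5 Proof of Proposition 3.6

Let $\Lambda=T/\sigma$. Every arc has $d(e)\ge2\sigma$, so (3) gives $\Lambda\ge2$ unless the flow is zero. By (3), the paths of each pair have at most $\Lambda/2$ arcs on average. By (2), the paths through any vertex have total weight at most $2\Lambda$.

For each $u<v$ and each path $P:u\to v$, sample an independent Poisson number of copies of $P$ with mean $f_P/8$. Discard a copy in any of the following cases.

1. It has more than $2\Lambda$ arcs. This concerns at most a quarter of the weight of each pair.
2. It shares an endpoint with another sampled copy. By (1), this has conditional probability at most $1/4$.
3. One of its vertices lies on at least $2\Lambda$ other sampled copies.

In the third case, the number of other copies at a vertex is Poisson with mean at most $\Lambda/4$. For a path with at most $2\Lambda$ arcs, this case thus has conditional probability at most
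$$(2\Lambda+1)(e/8)^{2\Lambda}<\tfrac14 .$$

Each pair is therefore kept with probability at least $\frac14\cdot\frac{g_{uv}}8$, so the matching is faithful. The kept paths satisfy Proposition 3.5 with $L=\lceil2\Lambda\rceil+1$. A matching round is a direct, doubly stochastic step of duration at most $\kappa\sigma$. The total duration is $O(\Lambda\kappa\sigma)=O(\kappa T)$. ∎

### C.6 Proof of Proposition 3.7

Let $\alpha_k$ be the step sizes, and let $\Pi_k$ be the product of the consensus matrices that follow the $k$-th gradient step. Then
$$w=\sum_kc_k\Pi_kb,\qquad c_k=\alpha_k\prod_{j>k}(1-\alpha_j),\qquad C:=\sum_kc_k\le1 .$$
Taking $b=\mathbf 1$ in the hypothesis gives $\mathbb E(1-C)\le1/4$.

Define a new random execution as follows. With probability $c_k$, run only the consensus steps after the $k$-th gradient step. With probability $1-C$, do nothing. Its duration is at most $T$, and its mean matrix $Q$ satisfies, for $b\perp\mathbf 1$,
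$$\langle b,Qb\rangle\le\|b\|\,\mathbb E\|w\|+\tfrac14\|b\|^2\le\tfrac12\|b\|^2 .$$
Lemma C.1 gives $T^*\le5T$.

Conversely, one gradient step of size one sets $w=b$. A constant number of runs of Algorithm 1 then reaches the required accuracy. ∎

### C.7 Proof of Proposition 4.1

A doubly stochastic matrix supported on a path moves equal weight in both directions across each edge, so it is symmetric. Hence $I-\mathbb EA_k$ is a weighted Laplacian of the path. Let $a$ be its largest edge weight. Comparison with the unweighted path shows that it has a unit eigenvector $x\perp\mathbf 1$ with eigenvalue $\mu\le a\pi^2/N^2\le1$.

If the policy has $K$ matrices, independence gives
$$\mathbb E\|\Pi x\|^2\ge\|\mathbb E\Pi x\|^2=(1-\mu)^{2K}\ge1-2K\mu .$$
So $p\le2Ka\pi^2/N^2$. The edge of weight $a$ carries at least $Ka$ transfers in each direction in expectation, so $\tau\ge Ka\sigma$. It follows that $\Theta\ge\sigma N^2/(2\pi^2)$.

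On the other hand, $T^*\le N\max_ed(e)\le3\sigma N$. Propositions 3.2 and 3.6 therefore give a direct policy with $\Theta=O(\sigma N)$. ∎
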